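\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[square]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MuCLP}{\ensuremath{\mu}CLP}
\newcommand{\PCSP}{pCSP\ensuremath{^{\Downarrow\lambda}}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Nrog}{\mathcal{N}}
\newcommand{\seq}[1]{\widetilde{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\app}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sk}[1]{#1^{\mathrm{sk}}}
\newcommand{\wf}[1]{#1_{\Downarrow}}
\newcommand{\elimex}{\mathbf{elim}_{\exists}}
\newcommand{\elimmu}{\mathbf{elim}_{\mu}}
\newcommand{\elimnu}{\mathbf{elim}_{\nu}}
\newcommand{\reduct}{\mathbf{reduct}}
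\newcommand{\defeq}{\triangleq}

\title{Correctness of the Reduction from \MuCLP{} to Predicate Constraints
via Well-Ordered Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Unno, Satake, Terauchi, and
Koskinen that their reduction from \MuCLP{} validity to \PCSP{} satisfiability
is sound and complete. We treat the original algorithm in its original setting:
closed programs with any nesting of least and greatest fixpoints, queries put in
positive form, any background structure, and semantic solutions. The difficulty
is that the Skolem functions and well-founded relations of an inner equation
must be chosen once, for all approximations of the outer predicates. We show
that one choice suffices for any \emph{well-ordered chain} of interpretations of
the outer predicates, and that this statement passes directly through an
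induction on the equations. The proof is self-contained apart from the
Knaster--Tarski theorem and elementary set theory with choice. It uses no games,
strategies, or conditions on infinite plays.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many program verifiers translate their input into constraints on unknown
predicates, most often Constrained Horn Clauses~\citep{Bjorner2015}, and leave
the search for invariants to a solver. \citet{Unno2020} extended this design to
termination and to temporal properties. They write a verification problem in
\MuCLP{}, a language of nested inductive and co-inductive definitions, and reduce
it to \PCSP{}, a class of constraints whose unknowns include functions and
well-founded relations. Their main theorem says that the generated constraints
have a semantic solution exactly when the query is valid.

The theorem is easy for a single equation. Nesting adds a problem of uniformity.
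An inner equation is solved afresh at every stage of every enclosing least
fixpoint, yet the reduction gives it just one set of Skolem functions and at most
one well-founded relation. The original paper does not address this point: it
appeals to first-order Skolemization, and it states the key lemma on least
fixpoints without proof. A recent account by \citet{Kura2027} explains the
elimination of least fixpoints through parity games. That route takes the
equivalence of fixpoint semantics and game semantics from \citet{Baldan2019},
adds information about the history of a play to the game, and recasts the winning
condition in terms of well-founded relations.

We prove the theorem directly from the definition of the semantics. Call a choice
of Skolem functions and well-founded relations a \emph{witness}. The proof is an
induction that establishes the following for each suffix of the program.
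\begin{quote}
Every witness yields an under-approximation of the suffix. For every well-ordered
chain of interpretations of the outer predicates, some witness yields the exact
value on the whole chain.
\end{quote}
An existential quantifier is handled by choosing its value at the first member of
the chain where it is true. A fixpoint is handled by turning the given chain into
a new one, to which the induction hypothesis is applied once. We therefore never
combine several witnesses or follow a sequence of calls, and we need to
understand only one step of the algorithm at a time. Choosing at the earliest
stage is a classical idea~\citep{Streett1989}. Our contribution is the induction
hypothesis above and the short proof that it permits.

Section~\ref{sec:overview} illustrates the argument on a small program.
Sections~\ref{sec:muclp} and~\ref{sec:pcsp} recall the two languages, and
Section~\ref{sec:reduct} recalls the reduction and proves it correct. Earlier
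work is compared in Section~\ref{sec:related}, and Section~\ref{sec:conc}
concludes.

\section{Overview}
\label{sec:overview}

\subsection{Why Witnesses Must Be Chosen with Care}

Consider the query $\forall x.\,X(x)$ for the following program over the integers:
\[
X(x) =_\mu Y(x);\qquad
Y(y) =_\nu Y(y)\land\bigl(y=0\lor\exists z.\,X(z)\bigr).
\]
If $X$ is interpreted by a set $q$, the second equation has the solution
$G(q)=\{0\}$ when $q$ is empty and $G(q)=\mathbb{Z}$ otherwise. So $X$ passes
through the stages $\emptyset\subset\{0\}\subset\mathbb{Z}$, and the query is
valid. Up to clausal form, the reduction produces
\begin{gather*}
X(x),\qquad X(x)\Rightarrow Y(\top,x,x),\\
Y(b,x,y)\Rightarrow Y(b,x,y)\land
\Bigl(y=0\lor\bigl(X(F(y))\land(b\Rightarrow\wf{X}(x,F(y)))\bigr)\Bigr).
\end{gather*}
Here $F$ is a Skolem function and $\wf{X}$ must be well-founded. The new argument
$x$ of $Y$ remembers the last call to $X$, and the flag $b$ says whether there was
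one.

Under the final interpretation $X=\mathbb{Z}$, the identity is a correct Skolem
function. It does not extend to a solution, because it forces $\wf{X}(1,1)$.
Hence it is not enough to apply first-order Skolemization to the final
interpretation.

\subsection{Choosing Witnesses along a Chain}

We instead ask that $F$ be correct at all three stages. The first stage at which
$\exists z.\,X(z)$ holds is $\{0\}$, which gives $F(y)=0$. This choice stays
correct as $X$ grows. We then let $\wf{X}(u,v)$ hold when $v$ enters $X$ before
$u$, that is, when $u\neq0$ and $v=0$.

The new arguments of $Y$ have a simple meaning. With $X=\mathbb{Z}$, the greatest
solution for $Y$ satisfies
\[
Y(\bot,u,\cdot)=G(\mathbb{Z}),\qquad
Y(\top,u,\cdot)=G(\{v\mid\wf{X}(u,v)\}).
\]
Each value of $(b,x)$ thus selects a copy of the inner equation, evaluated at one
stage of $X$. In particular $Y(\top,u,u)$ holds for all $u$, as required. If the
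inner equation were itself inductive, we would run its stages over each stage of
$X$ in turn, keeping what has been derived so far. This gives another well-ordered
chain, and so the argument can be repeated at any depth.

\section{Extended Constraint Logic Programs \MuCLP{}}
\label{sec:muclp}

The definitions in this section and the next are those of \citet{Unno2020}, with
predicates written as sets. We work in ZFC.

\subsection{Syntax}

Fix a many-sorted first-order structure with non-empty carriers, including the
Booleans. Formulas are first-order formulas over its signature that may also
contain predicate variables and function variables. We keep formulas in negation
normal form, reading $b\Rightarrow\chi$ as $\neg b\lor\chi$. A formula is
\emph{positive} if no predicate variable is negated in it.

A \emph{program} $\Prog$ is a finite sequence of equations
$X(\seq{x})=_\alpha\psi$ for distinct predicate variables $X$, where
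$\alpha\in\{\mu,\nu\}$ and $\psi$ is a positive formula whose free term variables
are among $\seq{x}$. The set of predicates that it defines is
$\mathrm{dom}(\Prog)$.

\subsection{Semantics}

An \emph{environment} interprets finitely many predicate variables by sets of
tuples. Environments for the same variables are ordered by componentwise
inclusion, written $\le$, and we join environments for disjoint variables by
tupling. For a body $\psi$, let $\sem{\psi}(\eta)$ be the set of values of
$\seq{x}$ at which $\psi$ holds under $\eta$. A sentence is the case where
$\seq{x}$ is empty. By the Knaster--Tarski theorem~\citep{Tarski1955}, a monotone
map $K$ on a powerset has a least fixpoint $\mu q.\,K(q)$, contained in every $q$
with $K(q)\subseteq q$, and a greatest fixpoint $\nu q.\,K(q)$, containing every
$q$ with $q\subseteq K(q)$.

Given an environment $\rho$ for the predicates defined outside $\Prog$, the
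program denotes an environment $\sem{\Prog}(\rho)$ for $\mathrm{dom}(\Prog)$. The
empty program denotes the empty environment. For
$\Prog=(X(\seq{x})=_\alpha\psi);\Prog'$, let $U$ be the set of all values of
$\seq{x}$, let $q\subseteq U$ range over interpretations of $X$, and put
\begin{equation}
\label{eq:sem}
\begin{aligned}
G(\rho,q)&\defeq\sem{\Prog'}(\rho,q), &\qquad
H(\rho,q)&\defeq\sem{\psi}(\rho,q,G(\rho,q)),\\
m(\rho)&\defeq\alpha q.\,H(\rho,q), &
\sem{\Prog}(\rho)&\defeq\bigl(m(\rho),\,G(\rho,m(\rho))\bigr).
\end{aligned}
\end{equation}
All four maps are monotone, by positivity and induction on $\Prog$. The reduction
will introduce further variables, for Skolem functions and well-founded relations.
Their interpretation is held fixed in~\eqref{eq:sem} and shown as a subscript, as
in $\sem{\Prog}_\theta(\rho)$.

\begin{definition}
\label{def:valid}
A \emph{validity problem} $(\phi,\Prog)$ consists of a positive sentence $\phi$,
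the \emph{query}, and a program $\Prog$, neither of which contains function or
predicate variables outside $\mathrm{dom}(\Prog)$. We write $\models(\phi,\Prog)$
if $\phi$ holds under $\sem{\Prog}(\emptyset)$.
\end{definition}

\begin{remark}
These are the inputs for which the original reduction is designed. Free term
variables of a query are read universally, so we bind them. Positivity of the
query is the normalization made by \citet{Unno2020}: one appends the De Morgan dual
of the program and replaces each negated predicate in the query by its dual. The
dual program defines the complements, by induction on~\eqref{eq:sem}, because
complementation exchanges least and greatest fixpoints.\qed
\end{remark}

\section{Predicate Constraint Satisfaction Problems \PCSP{}}
\label{sec:pcsp}

A \emph{clause} is a disjunction of literals $X(\seq{t})$ and $\neg X(\seq{t})$ and
of a quantifier-free formula without predicate variables. It may contain function
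variables, and its term variables are read universally. A relation
$W\subseteq U\times U$ is \emph{well-founded} if no infinite sequence
$u_0,u_1,\dots$ has $(u_i,u_{i+1})\in W$ for all $i$. We write
$W[u]\defeq\{v\mid(u,v)\in W\}$.

\begin{definition}
A \PCSP{} is a pair $(\mathcal{C},\mathcal{R})$ of a finite set of clauses and a set
of predicate variables. A \emph{semantic solution} is an interpretation of the
function and predicate variables that makes every clause in $\mathcal{C}$ true and
every member of $\mathcal{R}$ a well-founded relation.
\end{definition}

\section{The Reduction from \MuCLP{} to \PCSP{} and Its Correctness}
\label{sec:reduct}

The algorithm $\reduct(\phi,\Prog)$ of \citet[Section~5]{Unno2020} has three steps.
Bound variables are renamed whenever this is needed to avoid a clash.

The first step, $\elimex$, removes the existential quantifiers of the query and the
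bodies one at a time. It replaces $\exists y.\,\chi$ by $\chi[F(\seq{z})/y]$, where
$F$ is fresh and $\seq{z}$ is a list of variables in scope that includes the free
term variables of $\exists y.\,\chi$. Our proof applies to any such list, such as
the formal arguments followed by the enclosing universal variables. We write
$\sk{\psi}$ for the result of this step on $\psi$.

The second step, $\elimmu$, repeatedly removes the rightmost $\mu$-equation. It
rewrites
\[
\bigl(\phi,\ \ \Prog_0;\ (X(\seq{x})=_\mu\psi);\
(X_i(\seq{x}_i)=_\nu\psi_i)_{i=1}^{n}\bigr)
\]
into
\[
\bigl(\sigma_0\phi,\ \ \sigma_0\Prog_0;\ (X(\seq{x})=_\nu\sigma_X\psi);\
(X_i(b_i,\seq{x},\seq{x}_i)=_\nu\sigma_i\psi_i)_{i=1}^{n}\bigr).
\]
The Boolean variable $b_i$ and the variables $\seq{x}$ are new to the equation for
$X_i$. With $\wf{X}$ a fresh predicate variable and $\seq{v}$ a fixed tuple of dummy
values, the substitutions act on calls as follows:
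\[
\begin{array}{c|l|l}
 & \text{image of }X(\seq{t}) & \text{image of }X_j(\seq{t}),\ 1\le j\le n\\
\hline
\rule{0pt}{2.8ex}\sigma_0 & X(\seq{t}) & X_j(\bot,\seq{v},\seq{t})\\
\sigma_X & X(\seq{t})\land\wf{X}(\seq{x},\seq{t}) & X_j(\top,\seq{x},\seq{t})\\
\sigma_i & X(\seq{t})\land(b_i\Rightarrow\wf{X}(\seq{x},\seq{t}))
 & X_j(b_i,\seq{x},\seq{t})
\end{array}
\]

The third step, $\elimnu$, regards the defined predicates as unknowns. It takes the
query and the implication $X(\seq{x})\Rightarrow\psi$ for each equation
$X(\seq{x})=_\nu\psi$, and converts them into a set $\mathcal{C}$ of clauses. Only
universal quantifiers remain, so the conversion is a logical equivalence. The
output is $(\mathcal{C},\mathcal{R})$, where $\mathcal{R}$ collects the variables
$\wf{X}$.

\begin{theorem}[\citealp{Unno2020}]
\label{thm:main}
For every validity problem $(\phi,\Prog)$, we have $\models(\phi,\Prog)$ if and only
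if $\reduct(\phi,\Prog)$ has a semantic solution.
\end{theorem}

We first treat $\elimex$ and $\elimnu$, then a single step of $\elimmu$, and finally
the induction. From now on a \emph{chain} is a set of environments that is
\emph{well-ordered} by $\le$. The image of a well-ordered set under a monotone map
into environments is a chain, since the least element of a non-empty part of the
image is the image of the least element of its preimage.

\subsection{Existential Quantifiers and Greatest Fixpoints}

\begin{lemma}
\label{lem:skolem}
Let $\psi$ be the query or a body of the input, and let $f$ range over
interpretations of the Skolem functions of $\sk{\psi}$.
\begin{enumerate}
\item[(a)] $\sem{\sk{\psi}}_f(\eta)\subseteq\sem{\psi}(\eta)$ for all $f$ and $\eta$.
\item[(b)] For every chain $C$, some $f$ gives equality for all $\eta\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider one replacement of $\exists y.\,\chi$ by
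$\chi[F(\seq{z})/y]$, with the earlier Skolem functions already interpreted. The new
subformula implies the old one and is under no negation, which gives~(a).

For~(b), fix a value $w$ of $\seq{z}$. If $\exists y.\,\chi$ holds at $w$ under some
member of $C$, take the least such member and let $F(w)$ be a value of $y$ that
satisfies $\chi$ there. Otherwise choose $F(w)$ arbitrarily. Since $\chi$ is
positive, a value that satisfies it under one member does so under all larger
members. Hence the two subformulas agree at every $w$ under every member of $C$.
\end{proof}

For a program $\Nrog$ and fixed $\theta$ and $\rho$, call an environment $\eta$ for
$\mathrm{dom}(\Nrog)$ a \emph{post-fixpoint} if
$\eta(X)\subseteq\sem{\psi}_\theta(\rho,\eta)$ for each equation of $\Nrog$, with
head $X$ and body $\psi$. These are the implications generated by $\elimnu$. The next
lemma is a form of the principle of \citet{Bekic1984}.

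\begin{lemma}
\label{lem:nu}
If $\Nrog$ has only $\nu$-equations, then $\sem{\Nrog}_\theta(\rho)$ is its greatest
post-fixpoint.
\end{lemma}

\begin{proof}
We use induction on $\Nrog$, with the notation of~\eqref{eq:sem}. The empty case is
trivial. The environment $(m(\rho),G(\rho,m(\rho)))$ is a post-fixpoint, by
$m(\rho)=H(\rho,m(\rho))$ and the induction hypothesis. If $(q,\eta)$ is any
post-fixpoint, the induction hypothesis gives $\eta\le G(\rho,q)$. Hence
$q\subseteq H(\rho,q)$, so $q\subseteq m(\rho)$ and $\eta\le G(\rho,m(\rho))$.
\end{proof}

\subsection{Eliminating One Fixpoint}

To treat both kinds of equation together, call $W\subseteq U\times U$
\emph{$\mu$-admissible} if it is well-founded, and \emph{$\nu$-admissible} if
$W=U\times U$. The following lemma concerns monotone maps only. Its second part
supplies the chain that is handed to the inner equations.

\begin{lemma}
\label{lem:stages}
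Let $H(\rho,q)\subseteq U$ be monotone in the environment $\rho$ and in
$q\subseteq U$. Let $\alpha\in\{\mu,\nu\}$ and $m(\rho)=\alpha q.\,H(\rho,q)$.
\begin{enumerate}
\item[(a)] If $W$ is $\alpha$-admissible and $u\in H(\rho,q\cap W[u])$ for all
$u\in q$, then $q\subseteq m(\rho)$.
\item[(b)] For every chain $C$ there are an $\alpha$-admissible $W$ and a chain $D$
such that, for all $\rho\in C$, we have $(\rho,m(\rho))\in D$, and each
$u\in m(\rho)$ lies in $H(d)$ for some $d\in D$ with
$d\le(\rho,\,m(\rho)\cap W[u])$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha=\nu$, part~(a) is the Knaster--Tarski theorem, and for~(b) we take
$D=\{(\rho,m(\rho))\mid\rho\in C\}$ and $d=(\rho,m(\rho))$. Now let $\alpha=\mu$.

(a) Let $u\in q$. By well-founded induction along $W$ we may assume
$q\cap W[u]\subseteq m(\rho)$. Then $u\in H(\rho,m(\rho))=m(\rho)$.

(b) Take an infinite cardinal $\kappa>|U|$ and well-order $C\times\kappa$
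lexicographically, comparing the components in $C$ first. For $s\in C\times\kappa$,
let $\rho_s$ be its first component, and define by recursion
\[
q_s\defeq\bigcup_{t<s}H(\rho_t,q_t).
\]
Both $\rho_s$ and $q_s$ are monotone in $s$, so
$D\defeq\{(\rho_s,q_s)\mid s\in C\times\kappa\}$ is a chain.

We have $q_s\subseteq m(\rho_s)$ by induction on $s$, because
$H(\rho_t,q_t)\subseteq H(\rho_t,m(\rho_t))=m(\rho_t)\subseteq m(\rho_s)$ for $t<s$.
Fix $\rho\in C$. Since $\kappa>|U|$, there is $\xi<\kappa$ with
$q_{(\rho,\xi+1)}=q_{(\rho,\xi)}$. For $s=(\rho,\xi)$ this says
$H(\rho,q_s)\subseteq q_s$. Therefore $q_s=m(\rho)$, and $(\rho,m(\rho))\in D$.

Let $r(u)$ be the least $t$ with $u\in H(\rho_t,q_t)$, if there is one. Let $W$
consist of the pairs $(u,v)$ for which $r(u)$ and $r(v)$ are defined and $r(v)<r(u)$.
This relation is well-founded, it does not depend on $\rho$, and $W[u]=q_{r(u)}$
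whenever $r(u)$ is defined. If $u\in m(\rho)=q_s$, then $t\defeq r(u)$ is defined and
$t<s$. So $u\in H(\rho_t,q_t)$, with $\rho_t\le\rho$ and
$q_t=W[u]\subseteq m(\rho)$. We take $d=(\rho_t,q_t)$.
\end{proof}

We next describe what one step of $\elimmu$ computes. Let $\Prog$ be a suffix of the
input program. As $\elimmu$ works from right to left, at some moment it has removed
exactly the $\mu$-equations of $\Prog$. At that moment the suffix has become a program
$\widehat{\Prog}$ with only $\nu$-equations. The earlier equations still have their
original heads. Their Skolemized bodies and the Skolemized query have been changed
only by $\tau_{\Prog}$, the composite of the substitutions $\sigma_0$ used so far,
which pads calls into $\Prog$ with constant arguments.

A \emph{witness} $\theta$ for $\Prog$ interprets the Skolem functions and the variables
$\wf{X}$ introduced for the equations of $\Prog$, the latter by well-founded relations.
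Let $\app{\Prog}_\theta(\rho)$ be the environment obtained from
$\sem{\widehat{\Prog}}_\theta(\rho)$ by fixing the added arguments to the constants that
$\tau_{\Prog}$ supplies. It interprets $\mathrm{dom}(\Prog)$ at the original arities and
is monotone in $\rho$. By definition, for any formula $\chi$ and any interpretation of
its other variables,
\begin{equation}
\label{eq:pad}
\tau_{\Prog}\chi\text{ holds under }\sem{\widehat{\Prog}}_\theta(\rho)
\quad\Longleftrightarrow\quad
\chi\text{ holds under }\app{\Prog}_\theta(\rho).
\end{equation}

A witness for $\Prog=(X(\seq{x})=_\alpha\psi);\Prog'$ amounts to three independent
choices $\theta=(\theta',f,W)$: a witness $\theta'$ for $\Prog'$, an interpretation $f$
of the Skolem functions of $\sk{\psi}$, and an $\alpha$-admissible $W$, which interprets
$\wf{X}$ if $\alpha=\mu$. In these terms $\app{\Prog}_\theta$ obeys a recursion parallel
to~\eqref{eq:sem}.

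\begin{lemma}
\label{lem:step}
With $\Prog$ and $\theta=(\theta',f,W)$ as above, put
\begin{gather*}
G_\theta(\rho,q)\defeq\app{\Prog'}_{\theta'}(\rho,q),\qquad
H_\theta(\rho,q)\defeq\sem{\sk{\psi}}_f(\rho,q,G_\theta(\rho,q)),\\
m_\theta(\rho)\defeq\nu q.\,\{u\in U\mid u\in H_\theta(\rho,q\cap W[u])\}.
\end{gather*}
Then $\app{\Prog}_\theta(\rho)=\bigl(m_\theta(\rho),\,G_\theta(\rho,m_\theta(\rho))\bigr)$.
\end{lemma}

\begin{proof}
If $\alpha=\nu$, then
$\widehat{\Prog}=(X(\seq{x})=_\nu\tau_{\Prog'}\sk{\psi});\widehat{\Prog'}$ and
$\tau_{\Prog}=\tau_{\Prog'}$. As $W[u]=U$, the claim follows from~\eqref{eq:sem}
and~\eqref{eq:pad}.

If $\alpha=\mu$, then
$\widehat{\Prog}=(X(\seq{x})=_\nu\sigma_X\tau_{\Prog'}\sk{\psi});\Nrog$ and
$\tau_{\Prog}=\sigma_0\circ\tau_{\Prog'}$, where $\Nrog$ arises from $\widehat{\Prog'}$ by
adding the arguments $b_i,\seq{x}$ and applying the substitutions $\sigma_i$. Fixing these
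arguments to values $(b,u)$ turns an environment for $\mathrm{dom}(\Nrog)$ into one for
$\mathrm{dom}(\widehat{\Prog'})$, which we call its \emph{slice} at $(b,u)$.

Interpret $X$ by $q$. Calls between the predicates of $\Nrog$ pass $(b,u)$ on unchanged.
The only other use of $(b,u)$ is in the guarded calls to $X$, which test membership in
$q$ if $b=\bot$ and in $q\cap W[u]$ if $b=\top$. So an environment is a post-fixpoint of
$\Nrog$ exactly when each of its slices is a post-fixpoint of $\widehat{\Prog'}$ with $X$
interpreted by the corresponding set. The slices are constrained independently. By
Lemma~\ref{lem:nu}, the slice of $\sem{\Nrog}_\theta(\rho,q)$ is therefore
\[
\sem{\widehat{\Prog'}}_{\theta'}(\rho,q)\ \text{ at }(\bot,u),
\qquad
\sem{\widehat{\Prog'}}_{\theta'}(\rho,q\cap W[u])\ \text{ at }(\top,u).
\]
At $\seq{x}=u$, the substitution $\sigma_X$ makes the body of $X$ read $X$ as $q\cap W[u]$
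and read $\Nrog$ through the slice at $(\top,u)$. By~\eqref{eq:pad}, that body holds
exactly when $u\in H_\theta(\rho,q\cap W[u])$. Thus $X$ receives the value
$m_\theta(\rho)$. Finally, $\sigma_0$ reads $\Nrog$ through the slice at $(\bot,\seq{v})$,
which gives the second component.
\end{proof}

\subsection{Induction on the Equations}

\begin{lemma}
\label{lem:main}
Let $\Prog$ be a suffix of the input program, and let $\rho$ range over environments for
the predicates defined before it.
\begin{enumerate}
\item[(a)] $\app{\Prog}_\theta(\rho)\le\sem{\Prog}(\rho)$ for every witness $\theta$ and
every $\rho$.
\item[(b)] For every chain $C$, some witness $\theta$ gives equality for all $\rho\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\Prog$. The empty case is trivial. For
$\Prog=(X(\seq{x})=_\alpha\psi);\Prog'$, we compare Lemma~\ref{lem:step}
with~\eqref{eq:sem}.

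(a) The induction hypothesis gives $G_\theta\le G$, and then Lemma~\ref{lem:skolem}(a)
gives $H_\theta\subseteq H$ pointwise. So each $u\in m_\theta(\rho)$ lies in
$H(\rho,m_\theta(\rho)\cap W[u])$. By Lemma~\ref{lem:stages}(a),
$m_\theta(\rho)\subseteq m(\rho)$, and hence
$G_\theta(\rho,m_\theta(\rho))\le G(\rho,m(\rho))$.

(b) We choose the three parts of $\theta$ in turn. Lemma~\ref{lem:stages}(b) provides $W$
and a chain $D$. The induction hypothesis for $D$ provides $\theta'$ with $G_\theta=G$ on
$D$. Lemma~\ref{lem:skolem}(b) for the chain $\{(d,G(d))\mid d\in D\}$ then provides $f$
with $H_\theta=H$ on $D$.

Let $\rho\in C$ and $u\in m(\rho)$. With $d$ as in Lemma~\ref{lem:stages}(b), monotonicity
of $H_\theta$ gives
\[
u\in H(d)=H_\theta(d)\subseteq H_\theta(\rho,\,m(\rho)\cap W[u]).
\]
Thus $m(\rho)\subseteq m_\theta(\rho)$ by the Knaster--Tarski theorem, and the two sets are
equal by~(a). The second components also agree, because $(\rho,m(\rho))\in D$.
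\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A semantic solution consists of a witness $\theta$ for the whole program $\Prog$, an
interpretation $f$ of the Skolem functions of the query, and a post-fixpoint of
$\widehat{\Prog}$ under which $\tau_{\Prog}\sk{\phi}$ holds. This formula is positive, so we
may take the greatest post-fixpoint. By Lemma~\ref{lem:nu} and~\eqref{eq:pad}, a solution
exists if and only if $\sk{\phi}$ holds under $\app{\Prog}_\theta(\emptyset)$ for some
$\theta$ and $f$. By Lemma~\ref{lem:skolem} with a one-element chain, this is the case if
and only if $\phi$ holds under $\app{\Prog}_\theta(\emptyset)$ for some $\theta$. By
Lemma~\ref{lem:main} with $C=\{\emptyset\}$, these environments have a greatest one, namely
$\sem{\Prog}(\emptyset)$. As $\phi$ is positive, it holds under one of them if and only if
$\models(\phi,\Prog)$.
\end{proof}

\begin{remark}
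Lemma~\ref{lem:main}(b) needs $C$ to be both linearly ordered and well-founded. Take the
suffix $X=_\nu\exists z.\,Z(z)$ over the integers, where $Z$ is an outer predicate. A witness
is a single integer, and it is exact for a non-empty $Z$ only if it belongs to $Z$. No witness
serves both $Z=\{0\}$ and $Z=\{1\}$, and none serves all of the decreasing sets
$Z=\{z\mid z\ge k\}$ for $k\in\mathbb{N}$.\qed
\end{remark}

\section{Related Work}
\label{sec:related}

The reduction and Theorem~\ref{thm:main} are due to \citet{Unno2020}, who built on the
deductive system of \citet{Nanjo2018}. The approach was developed into a primal-dual solving
method by \citet{Unno2023}. The original paper divides the theorem into one equivalence for
each of the three steps. Our Lemma~\ref{lem:nu} corresponds to its lemma for $\elimnu$. The
other two equivalences both contain the uniformity problem, and Lemma~\ref{lem:main} solves it
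for the two steps at once.

The closest recent work is that of \citet{Kura2027}, who interpret several translations from
least to greatest fixpoints, including that of \citet{Unno2023}, in the parity game of the
program. Their framework explains and compares different translations and leads to a new one,
which we do not attempt. As a route to Theorem~\ref{thm:main}, however, it rests on the
correctness of the fixpoint game~\citep[Theorem~4.8]{Baldan2019}, and it must relate the parity
condition to the history kept in the added arguments. Our proof needs neither ingredient. The
added arguments are accounted for by the slices in Lemma~\ref{lem:step}, and the only
transfinite construction is the sequence $q_s$ in Lemma~\ref{lem:stages}. Our claim of
simplicity refers to these ingredients. We have not made a line-by-line comparison with the
full proofs accompanying \citet{Unno2023} and \citet{Kura2027}.

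The devices that we use have a long history. Choosing by least approximation stage underlies
the signatures of \citet{Streett1989}, the memoryless strategies of \citet{Emerson1991}, and
the progress measures of \citet{Jurdzinski2000} and \citet{Hasuo2016}. The selection property of
\citet{Arnold1997} is a Boolean counterpart of Skolemization under fixpoints. Unwinding our
induction would produce lexicographically ordered tuples of ordinals much like signatures.
Quantifying over all chains is what saves us from defining these tuples and comparing their
truncations. For a one-element chain, Lemma~\ref{lem:stages} is essentially the characterization
of fixpoints by support orderings of \citet{Cleaveland2022}, who also study mutually recursive
fixpoints in order to prove a tableau system complete. The combination of a well-order with
monotonicity to obtain uniform choices, and its use with lexicographic products, is also central
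to the work of \citet{Ohlmann2023} on positional games.

\section{Conclusion}
\label{sec:conc}

We have proved that the reduction from \MuCLP{} to \PCSP{} is sound and complete for semantic
solutions (Theorem~\ref{thm:main}). The proof rests on two observations: (1) the arguments added
by one step of the reduction index independent copies of the inner program
(Lemma~\ref{lem:step}), and (2) exactness on well-ordered chains is preserved when an equation
is put in front of a program (Lemma~\ref{lem:main}). Like the original theorem, the result does
not say that a solution can be written in the background theory. Finding solutions within given
templates is the subject of the separate relative completeness theorem of \citet{Unno2020},
which we neither use nor reprove.

\begin{thebibliography}{99}

\bibitem[Arnold(1997)]{Arnold1997}
Andr\'e Arnold. 1997.
A selection property of the Boolean $\mu$-calculus and some of its applications.
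\emph{RAIRO Informatique th\'eorique et applications} 31, 4, 371--384.

\bibitem[Baldan et~al.(2019)]{Baldan2019}
Paolo Baldan, Barbara K\"onig, Christina Mika-Michalski, and Tommaso Padoan. 2019.
Fixpoint games on continuous lattices.
\emph{Proc. ACM Program. Lang.} 3, POPL. arXiv:1810.11404.

\bibitem[Beki\'c(1984)]{Bekic1984}
Hans Beki\'c. 1984.
Definable operations in general algebras, and the theory of automata and flowcharts.
In \emph{Programming Languages and Their Definition}, LNCS 177, 30--55.

\bibitem[Bj{\o}rner et~al.(2015)]{Bjorner2015}
Nikolaj Bj{\o}rner, Arie Gurfinkel, Ken McMillan, and Andrey Rybalchenko. 2015.
Horn clause solvers for program verification.
In \emph{Fields of Logic and Computation II}, LNCS 9300, 24--51.

\bibitem[Cleaveland and Keiren(2022)]{Cleaveland2022}
Rance Cleaveland and Jeroen J.~A. Keiren. 2022.
Extensible proof systems for infinite-state systems. arXiv:2207.12953.

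\bibitem[Emerson and Jutla(1991)]{Emerson1991}
E.~Allen Emerson and Charanjit S. Jutla. 1991.
Tree automata, mu-calculus and determinacy. In \emph{FOCS '91}, 368--377.

\bibitem[Hasuo et~al.(2016)]{Hasuo2016}
Ichiro Hasuo, Shunsuke Shimizu, and Corina C\^irstea. 2016.
Lattice-theoretic progress measures and coalgebraic model checking.
In \emph{POPL '16}. arXiv:1511.00346.

\bibitem[Jurdzi\'nski(2000)]{Jurdzinski2000}
Marcin Jurdzi\'nski. 2000.
Small progress measures for solving parity games.
In \emph{STACS 2000}, LNCS 1770, 290--301.

\bibitem[Kura and Unno(2027)]{Kura2027}
Satoshi Kura and Hiroshi Unno. 2027.
Solving first-order fixed-point logics via a least-to-greatest transformation based on
game semantics.
\emph{Proc. ACM Program. Lang.} 11, POPL, Article 69. arXiv:2607.10650.

\bibitem[Nanjo et~al.(2018)]{Nanjo2018}
Yoji Nanjo, Hiroshi Unno, Eric Koskinen, and Tachio Terauchi. 2018.
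A fixpoint logic and dependent effects for temporal property verification.
In \emph{LICS '18}, 759--768.

\bibitem[Ohlmann(2023)]{Ohlmann2023}
Pierre Ohlmann. 2023.
Characterizing positionality in games of infinite duration over infinite graphs.
\emph{TheoretiCS} 2, Article 3.

\bibitem[Streett and Emerson(1989)]{Streett1989}
Robert S. Streett and E.~Allen Emerson. 1989.
An automata theoretic decision procedure for the propositional mu-calculus.
\emph{Information and Computation} 81, 3, 249--264.

\bibitem[Tarski(1955)]{Tarski1955}
Alfred Tarski. 1955.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics} 5, 2, 285--309.

\bibitem[Unno et~al.(2020)]{Unno2020}
Hiroshi Unno, Yuki Satake, Tachio Terauchi, and Eric Koskinen. 2020.
Program verification via predicate constraint satisfiability modulo theories.
arXiv:2007.03656.

\bibitem[Unno et~al.(2023)]{Unno2023}
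Hiroshi Unno, Tachio Terauchi, Yu Gu, and Eric Koskinen. 2023.
Modular primal-dual fixpoint logic solving for temporal verification.
\emph{Proc. ACM Program. Lang.} 7, POPL, Article 72.

\end{thebibliography}

\end{document}
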